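\documentclass[conference]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,booktabs,cite}
\usepackage[ruled,noend,linesnumbered]{algorithm2e}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{problem}{Problem}

\newcommand{\NP}{\ensuremath{\mathbf{NP}}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cF}{\mathcal{F}}

\begin{document}

\title{Time series tweaking with the fewest changes: a sharp amplitude threshold for erasing shapelets}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Time series tweaking explains a shapelet classifier by modifying a time series until the prediction changes. One of its two basic operations is to erase all matches of given shapelets. In this paper, we determine how compact this operation can be made under the Euclidean distance. The number of changed samples is at least the number $h$ of positions needed to hit every match. Let $\Lambda$ be the sum of the distance thresholds, which may be unequal, and let each sample move by at most $\gamma\Lambda$. We prove that the problem has a sharp transition at an explicit constant $\kappa=2.5896\ldots$ For every fixed $\gamma>\kappa$, exactly $h$ changes suffice, whatever the lengths of the shapelets, and an irreversible greedy algorithm finds them in polynomial time. For every fixed rational $0<\gamma<\kappa$, $h$ changes can be insufficient already for three shapelets, and deciding whether they suffice is \NP-hard when the number of shapelets is unrestricted. For $K\geq3$ shapelets with threshold $1$ and length at most $L$, with $L$ above an absolute constant, the worst-case amplitude needed with $h$ changes is $K+\Theta(\min\{K,\log L\})$.
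\end{abstract}

\section{Introduction}
\label{sec:intro}
Shapelet classifiers, such as shapelet trees \cite{ye} and the random shapelet forest \cite{rsf}, label a time series by testing whether certain patterns occur in it up to a distance threshold. Karlsson, Rebane, Papapetrou and Gionis \cite{tweak} proposed to explain these classifiers by \emph{tweaking}, that is, by making few changes to the series so that it receives another label. They judge a tweak by its Euclidean \emph{cost} and by its \emph{compactness}, the fraction of samples it alters. Their reversible and irreversible algorithms rewrite whole windows, and in their experiments alter on average 57\% and 49\% of the samples, respectively.

Both algorithms are built from two operations. The first creates one match of a shapelet. The second, called \emph{increase distance} in \cite{tweak} and \emph{erasure} here, removes all matches. An erasure must touch every matching window, so it changes at least $h$ samples, where $h$ is the smallest number of positions that hit all these windows. This bound can be attained by inserting $h$ enormous spikes, but such a tweak has an enormous cost. We therefore ask: \emph{how small can the changes be, if there are only $h$ of them?}

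The obstacle is that destroying one match may create another. For a shapelet of length $\ell$ and threshold $\theta$, a sample lies in up to $\ell$ windows, and each of them may forbid an interval of values of length $2\theta$. Counting these intervals only guarantees an admissible value within about $\ell\theta$ of the original one. We show that the factor $\ell$ can be replaced by
\begin{equation}
\label{eq:kappa}
\kappa=\min_{0\le\lambda\le1} g(\lambda)=2.5896\ldots,
\end{equation}
where
\[
g(\lambda)=\sqrt{(2-\lambda)^2+\lambda^2}+\sqrt{1+\lambda^2/2},
\]
and by no smaller number. The same constant marks the point at which minimizing the number of changes becomes \NP-hard.

\subsection{Examples}
Two examples show how overlapping windows interfere.

\smallskip\noindent
\textbf{Example I: Two windows.}
Consider the series $(1,0,-1)$ and the shapelet $(1,-1)$ with threshold $1$. Both windows match, so a single change has to be made in the middle. The first window still matches if the new value lies in $[-2,0]$, and the second if it lies in $[0,2]$. The sample must move by more than twice the threshold.

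\smallskip\noindent
\textbf{Example II: A slow ramp.}
Consider the shapelet of length $60$ that starts at $-0.8$, jumps to $2.5$, descends to $0$ in $57$ equal steps, and ends at $0.8$, again with threshold $1$. In the series built from it as in Section~\ref{sec:ramp}, three windows through one sample forbid the values $[-1.6,0]$, $[0,1.6]$ and $[1.6,3.4]$. If that sample equals $0.9$, it must move by more than $2.5$. Longer ramps with adjusted heights approach $\kappa$, and we prove that no configuration, with any number of windows, exceeds it.

\subsection{List of contributions and organization}
Suppose that $K$ shapelets of length at most $L$ are to be erased under the Euclidean distance, and that their thresholds have sum $\Lambda$ and maximum $\theta_{\max}$. Our \textbf{contributions} are these:
\begin{itemize}
\item we show that the values that one shapelet forbids at one position have total length at most $2\kappa\theta$ (Theorem~\ref{thm:one});
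\item we give an irreversible algorithm that makes exactly $h$ changes within any amplitude bound above $\min\{\kappa\Lambda,\ \Lambda+16\theta_{\max}\lceil\log_2L\rceil\}$ (Theorem~\ref{thm:alg});
\item we construct instances showing that the constant $\kappa$ and the order of the logarithmic term are both optimal (Theorems~\ref{thm:tight} and~\ref{thm:equal});
\item we prove that, for unrestricted $K$ and unequal thresholds, the problem is \NP-hard at every fixed rational amplitude factor below $\kappa$ (Theorem~\ref{thm:hard} and Table~\ref{tab:summary}).
\end{itemize}

Section~\ref{sec:related} reviews earlier work and Section~\ref{sec:problem} states the problem. The upper bounds are proved in Section~\ref{sec:upper} and the lower bounds in Section~\ref{sec:lower}. Section~\ref{sec:conclusions} closes with open questions.

\begin{table}[t]
\centering
\caption{Erasure with amplitude at most $\gamma\Lambda$, for fixed rational $\gamma$. The shapelets and their thresholds are part of the input.}
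\label{tab:summary}
\begin{tabular}{lll}
\toprule
\textbf{Factor} & \textbf{Some erasure} & \textbf{Erasure with $h$ changes}\\
\midrule
$0<\gamma<1$ & \NP-hard to decide & \NP-hard to decide\\
$1<\gamma<\kappa$ & exists; polynomial time & \NP-hard to decide\\
$\gamma>\kappa$ & exists; polynomial time & exists; polynomial time\\
\bottomrule
\end{tabular}
\end{table}

\section{Related Work}
\label{sec:related}
Changing the prediction of a tree ensemble at low cost was studied for feature vectors by Cui et al.~\cite{cui} and Tolomei et al.~\cite{tolomei}, and for time series by Karlsson et al.~\cite{tweak,tweakj}. Later methods, usually presented as counterfactual explanations, seek tweaks that are both sparse and close to the input, for example by borrowing subsequences from other series \cite{delaney} or by using shapelets \cite{bahri}. Schlegel and Seidl \cite{survey} give a recent survey. These methods are compared empirically, and we know of no earlier amplitude bound, independent of the shapelet length, for an erasure with the fewest changes.

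Regarding complexity, Karlsson et al.~\cite{tweak} prove that minimizing the number of changes is \NP-hard for ensembles that test individual positions of a binary series. Ates et al.~\cite{ates} prove hardness of a multivariate variant. Artelt et al.~\cite{artelt} survey the area and prove inapproximability for neural networks, additive trees and nearest neighbor models. Our hardness result differs in that it begins exactly where a polynomial-time algorithm stops working. Its last step, which represents a clause by a forbidden ball, is a standard kind of encoding.

The closest work is that of Ben-Eliezer, Korman and Reichman \cite{bkr} on exact occurrences of one pattern over a finite alphabet. They show that, apart from a few exceptional binary patterns, an occurrence in a string can be destroyed by one substitution that creates no new occurrence. They deduce that the number of substitutions needed to remove the pattern equals the hitting number. Related substitution arguments appear in resilient pattern mining \cite{bian}. We take the passage from one safe change to the hitting number from \cite{bkr}. In our setting the values are real, the matches are approximate, and the difficulty lies in the size of a safe change, which has no counterpart there.

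Finally, our upper bounds adapt classical arguments on periods of words: the comparison of shifts behind the theorem of Fine and Wilf \cite{finewilf} and its version for words with one hole \cite{berstel}, and the grouping of overlaps into logarithmically many classes \cite{guibas}. We have to track how errors accumulate in such comparisons, and this is where $\kappa$ arises.

\section{Problem formulation}
\label{sec:problem}
A time series $\cT=(T_1,\ldots,T_m)$ and a shapelet $\cS=(S_1,\ldots,S_\ell)$ are finite sequences of reals. Juxtaposition denotes concatenation, and $|B|$ is the Lebesgue measure of $B\subseteq\mathbb{R}$. As in the definitions of \cite{tweak}, windows are compared by the Euclidean distance without normalization.

\begin{definition}\textbf{(Test and match)}
A \emph{test} is a pair $(\cS,\theta)$ with $\theta>0$. A \emph{match} of the test in $\cT$ is a window of positions $\{i+1,\ldots,i+\ell\}$ such that
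\[
\sum_{j=1}^{\ell}(T_{i+j}-S_j)^2\le\theta^2 .
\]
\end{definition}

Throughout, $\cF$ is a family of $K\ge1$ tests, and a match of $\cF$ is a match of any of them. We write $L$ for the largest shapelet length, $\theta_{\max}$ for the largest threshold, and $\Lambda$ for the sum of the thresholds.

\begin{definition}\textbf{(Erasure)}
An \emph{erasure} of $\cF$ from $\cT$ is a series $\cT'$ of the same length with no match of $\cF$. Its \emph{changes} are the positions $i$ with $T'_i\ne T_i$, and its \emph{amplitude} is $\max_i|T'_i-T_i|$.
\end{definition}

Thus an erasure is a successful tweak for a decision path on which every condition has the form ``distance $>\theta$''. A margin $\epsilon$, like the transformation strength of \cite{tweak}, is obtained by adding $\epsilon$ to each threshold.

\begin{problem}\textbf{(Compact erasure)}
\label{prob:main}
Given $\cT$, $\cF$ and $A>0$, find an erasure of amplitude at most $A$ with the fewest changes, or report that none exists.
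\end{problem}

\begin{definition}\textbf{(Hitting number)}
The \emph{hitting number} $h$ is the smallest size of a set of positions that meets every match of $\cF$ in $\cT$.
\end{definition}

Every erasure has at least $h$ changes. To attain this bound we need changes that create no new matches.

\begin{definition}\textbf{(Blocked set)}
A value $t$ is \emph{blocked} at position $p$ if, after $T_p$ is replaced by $t$, some match contains $p$. The \emph{blocked set} consists of all such values.
\end{definition}

\section{Compact time series tweaking}
\label{sec:upper}
We bound the blocked set, first for one test and then for a family, and turn these bounds into a greedy algorithm.

\subsection{Values blocked by one shapelet}
Fix a position and a test. Renumber the positions so that the fixed one is $0$, and rescale so that $\theta=1$. For $j\in\{1,\ldots,\ell\}$, \emph{alignment} $j$ places $S_j$ over position $0$. It occupies the window $W_j=\{1-j,\ldots,\ell-j\}$ and has errors
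\[
e_j(i)=T_i-S_{i+j},\qquad i\in W_j\setminus\{0\}.
\]
Call $j$ \emph{active} if $W_j$ lies inside the series and $\sum_ie_j(i)^2\le1$. In that case define $r_j\ge0$ by
\begin{equation}
\label{eq:unit}
r_j^2+\sum_i e_j(i)^2=1 .
\end{equation}
The blocked set is the union of the intervals $I_j=[S_j-r_j,S_j+r_j]$ over the active $j$. By \eqref{eq:unit} and the Cauchy--Schwarz inequality, a linear form in $r_j$ and the $e_j(i)$ is at most the Euclidean norm of its coefficient vector. We use this repeatedly, collecting the terms of each alignment in one bracket.

For active $x$ and $y$, put $D(x,y)=\max I_y-\min I_x$. For distinct active $x,y,z$, we say that $z$ \emph{links} $x$ and $y$ if $1\le x+y-z\le\ell$. This holds whenever $z$ lies between $x$ and $y$.

\begin{lemma}
\label{lem:link}
If $z$ links $x$ and $y$, then
\begin{align*}
D(x,y)={}&[r_x+e_x(y-z)]+[r_y-e_y(x-z)]\\
&+[e_z(x-z)-e_z(y-z)].
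\end{align*}
In particular, $D(x,y)\le3\sqrt2$.
\end{lemma}

\begin{proof}
The positions $x-z$ and $y-z$ are distinct and nonzero. The four errors are defined, because the shapelet indices involved are $x$, $y$ and $x+y-z$. When they are expanded, the terms $T_{x-z}$, $T_{y-z}$ and $S_{x+y-z}$ cancel, leaving $S_y-S_x$. Each bracket is at most $\sqrt2$.
\end{proof}

\begin{theorem}
\label{thm:one}
For every series, position and test $(\cS,\theta)$, the blocked set $B$ satisfies $|B|\le2\kappa\theta$.
\end{theorem}

\begin{proof}
Let $\theta=1$. The function $g$ is convex, with $g(3/4)>2.589$ and $-0.012<g'(3/4)<0$, so $2\kappa>5.17$. We may therefore assume $|B|>5$. Each $I_j$ has length at most $2$, so at least three alignments are active.

Choose active $x,y$ with $\min B\in I_x$ and $\max B\in I_y$. Then $D(x,y)>5$, so $x\ne y$, and by Lemma~\ref{lem:link} nothing links them. In particular, no active alignment lies between them. Suppose that there are active $z<\min\{x,y\}$ and $z'>\max\{x,y\}$. Since neither is a link, $x+y-z>\ell$ and $x+y-z'<1$. This gives $z'-z>\ell-1$, which is impossible. Hence $x,y$ are the two smallest or the two largest active alignments.

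Reversing time reverses the order of the alignments, and negating all values exchanges the roles of $x$ and $y$. Neither affects $|B|$. So, writing $a<b<c$ for the three smallest active alignments, we may assume that $\min B\in I_a$ and $\max B\in I_b$.

Among the active alignments $j\ge c$, let $u$ maximize $\max I_j$ and let $v$ minimize $\min I_j$. If $\max I_u\le\max I_a$, then $B=I_a\cup I_b$, contradicting $|B|>5$. Thus all intervals other than $I_b$ lie in $[\min I_a,\max I_u]$. In the same way, all intervals other than $I_a$ lie in $[\min I_v,\max I_b]$. Consequently,
\begin{align}
|B|&\le D(a,u)+2r_b,\label{eq:left}\\
|B|&\le D(v,b)+2r_a.\label{eq:right}
\end{align}

\smallskip\noindent
\textbf{Case 1: $u>c$.}
Both $b$ and $c$ link $a$ and $u$. Add three copies of \eqref{eq:left} expanded through $b$ and one copy expanded through $c$:
\begin{align*}
4|B|\le{}&[4r_a+3e_a(u-b)+e_a(u-c)]\\
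&+[4r_u-3e_u(a-b)-e_u(a-c)]\\
&+[8r_b+3e_b(a-b)-3e_b(u-b)]\\
&+[e_c(a-c)-e_c(u-c)].
\end{align*}
The positions within each bracket are distinct. Hence $4|B|\le2\sqrt{26}+\sqrt{82}+\sqrt2<20.68$, and $|B|<5.17$.

\smallskip\noindent
\textbf{Case 2: $u=c$ and $v>c$.}
If $b-a=c-b=d$, then $S_b-S_a=e_b(-d)-e_c(-d)\le2$, which gives $|B|\le D(a,b)\le4$. So $a-b\ne b-c$. Add three copies of \eqref{eq:left} expanded through $b$ and one copy of \eqref{eq:right} expanded through $c$:
\begin{align*}
4|B|\le{}&[5r_a+3e_a(c-b)]+[r_v+e_v(b-c)]\\
&+[3r_c-3e_c(a-b)+e_c(v-c)-e_c(b-c)]\\
&+[7r_b+3e_b(a-b)-3e_b(c-b)-e_b(v-c)].
\end{align*}
The three positions in the bracket of $c$ are distinct. In the bracket of $b$, only $c-b$ and $v-c$ can coincide, so its coefficient vector has norm $\sqrt{68}$ or $\sqrt{74}$. Hence $4|B|\le\sqrt{34}+\sqrt2+\sqrt{20}+\sqrt{74}<20.4$, and $|B|<5.1$.

\smallskip\noindent
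\textbf{Case 3: $u=v=c$.}
Now $B=I_a\cup I_b\cup I_c$, so $|B|\le2(r_a+r_b+r_c)$. Give this inequality weight $1-\lambda$, and give \eqref{eq:left}, expanded through $b$, weight $\lambda\in[0,1]$:
\begin{align*}
|B|\le{}&[(2-\lambda)r_a+\lambda e_a(c-b)]\\
&+[(2-\lambda)r_c-\lambda e_c(a-b)]\\
&+[2r_b+\lambda e_b(a-b)-\lambda e_b(c-b)]\le2g(\lambda).
\end{align*}
Minimizing over $\lambda$ gives $|B|\le2\kappa$.
\end{proof}

\subsection{Values blocked by many shapelets}
By Theorem~\ref{thm:one}, a family blocks a set of measure at most $2\kappa\Lambda$. A test can block more than $2\theta$ only if it has two active alignments, and these force the series to nearly repeat itself around the position. Repetitions of similar lengths block nearly the same values, which yields a second bound.

\begin{theorem}
\label{thm:many}
For every series, position and family $\cF$, the blocked set has measure at most $2\Lambda+32\,\theta_{\max}\lceil\log_2L\rceil$.
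\end{theorem}

\begin{proof}
Let the position be $0$, and rescale so that $\theta_{\max}=1$. An alignment of a test is now active if its error norm is at most the threshold of that test. The tests with at most one active alignment contribute at most $2\Lambda$ in total.

Call $d\in\{1,\ldots,L-1\}$ an \emph{overlap} if $-d$ and $d$ are positions of the series and
\[
|T_i-T_{i-d}|\le2\qquad\text{for all }0<i<d .
\]
Let $x<y$ be active alignments of one test, and let $d=y-x$. For $0<i<d$, both $T_i$ and $T_{i-d}$ are within $1$ of $S_{i+x}$, so $d$ is an overlap. Moreover, $|T_d-S_y|=|e_x(d)|\le1$ and $|T_{-d}-S_x|=|e_y(-d)|\le1$. Hence every value blocked by the remaining tests is within $2$ of $T_d$ or $T_{-d}$ for some overlap $d$.

Divide the overlaps into the $\lceil\log_2L\rceil$ classes $[2^q,2^{q+1})$. Let $d^*$ be the largest overlap in a class, and let $d,d'$ be smaller ones in the same class. Then $i=d+d'-d^*$ satisfies $0<i<\min\{d,d'\}$. Since $d-d^*=i-d'$, the overlaps $d^*$ and $d'$ give
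\[
|T_d-T_i|\le|T_d-T_{d-d^*}|+|T_{i-d'}-T_i|\le4 .
\]
Likewise $|T_{d'}-T_i|\le4$, so $|T_d-T_{d'}|\le8$. The intervals $[T_d-2,T_d+2]$ of this class therefore cover measure at most $12$ for $d<d^*$, and at most $16$ with $d^*$ included. The definition of an overlap is invariant under time reversal, so the same bound holds for the intervals around the $T_{-d}$.
\end{proof}

\subsection{Greedy algorithm: irreversible erasure}
By Theorems~\ref{thm:one} and~\ref{thm:many}, every blocked set of $\cF$ has measure at most $2A_0$, where
\[
A_0=A_0(\cF)=\min\{\kappa\Lambda,\ \Lambda+16\,\theta_{\max}\lceil\log_2L\rceil\}.
\]
Algorithm~\ref{alg:erase} combines this with the textbook rule for hitting intervals. It is irreversible, in that it never overrides a change.

\begin{algorithm}[t]
\caption{Irreversible erasure\label{alg:erase}}
\DontPrintSemicolon
\SetKwInOut{Input}{input}\SetKwInOut{Output}{output}
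\Input{A series $\cT$, a family $\cF$ and a bound $A>A_0$}
\Output{An erasure $\cT'$}
$\cT'\leftarrow\cT$\;
\While{$\cT'$ has a match of $\cF$}{
 $p\leftarrow$ the smallest right endpoint of a match\;
 $T'_p\leftarrow$ a value in $[T_p-A,T_p+A]$ that is not blocked at $p$ in $\cT'$\label{ln:pick}\;
}
\Return{$\cT'$}
\end{algorithm}

\begin{theorem}
\label{thm:alg}
If $A>A_0$, then Algorithm~\ref{alg:erase} solves Problem~\ref{prob:main} with exactly $h$ changes and Euclidean cost at most $A\sqrt h$. For rational input with $A\ge(1+\delta)A_0$, where $0<\delta\le1$, it runs in time polynomial in the input size and $1/\delta$.
\end{theorem}

\begin{proof}
The value on Line~\ref{ln:pick} exists because $2A>2A_0$. After it is assigned, the matches are exactly the previous matches that do not contain $p$, and by the choice of $p$ they all start after $p$. So the windows that determine $p$ in successive iterations are pairwise disjoint matches in $\cT$. There are thus at most $h$ iterations, and no erasure has fewer than $h$ changes.

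The blocked set is a union of at most $KL$ intervals. Hence the unblocked part of $[T_p-A,T_p+A]$ contains an interval of length at least $2(A-A_0)/(KL+1)$. It suffices to try the points of a uniform grid of size $O(KL/\delta)$ in $[T_p-A,T_p+A]$. Each trial compares rational squared distances.
\end{proof}

If the number of changes is ignored, any $A>\Lambda$ suffices. Scan from left to right, and give each sample a value for which no window \emph{ending} there matches. This excludes at most $K$ intervals of total length at most $2\Lambda$. The same grid search takes polynomial time when $A=\gamma\Lambda$ for a fixed $\gamma>1$.

Since our bounds hold at every prescribed position, they also apply when some regions are locked. This gives a statement about arbitrary forests.

\begin{corollary}
Let $\cT'$ be a successful tweak of $\cT$ for a shapelet forest. On the decision paths followed by $\cT'$, lock one match for each condition ``$\le$'', and let $\cF$ consist of the tests with condition ``$>$''. For every $A>A_0(\cF)$ there is a successful tweak whose changes are among those of $\cT'$, and which moves each unlocked sample by at most $A$.
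\end{corollary}

\begin{proof}
Visit the unlocked changes $p$ in turn, and give each an unblocked value within $A$ of $T_p$. No match of $\cF$ appears and the locked matches remain, so every tree follows the same path.
\end{proof}

\section{Worst-case evaluation}
\label{sec:lower}
We now show that the bounds of Section~\ref{sec:upper} are tight. All three results use one construction, which approaches equality in Case~3 of Theorem~\ref{thm:one}.

\subsection{The ramp construction}
\label{sec:ramp}
\subsubsection{Parameters}
Since $g'(0)<0<g'(1)$, the minimizer $\lambda$ in \eqref{eq:kappa} satisfies $g'(\lambda)=0$. Let $R_1$ and $R_2$ be the two square roots in $g(\lambda)$, in order, and put
\[
r=\frac{2-\lambda}{R_1},\quad\alpha=\frac{\lambda}{R_1},\quad s=\frac1{R_2},\quad\beta=\frac{\lambda}{2R_2}.
\]
Then $r^2+\alpha^2=s^2+2\beta^2=1$. The equation $g'(\lambda)=0$ says that $\beta=r-\alpha$, and therefore
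\[
\kappa=(2-\lambda)r+\lambda\alpha+s+\lambda\beta=2r+s .
\]
Numerically, $\lambda\approx0.757$ and $(r,\alpha,s)\approx(0.854,0.520,0.882)$.

Fix $0<\gamma<\kappa$. Decrease $s$ slightly to a rational number, move $(r,\alpha)$ to a sufficiently close rational point of the unit circle, and reset $\beta=r-\alpha$. We obtain rational parameters with $r,s\in[0.8,1)$, $\alpha,\beta>0$ and
\[
r^2+\alpha^2=1,\qquad s^2+2\beta^2<1,\qquad\sigma:=2r+s>\gamma .
\]
Choose $\ell\ge5$ and $0<\eta_0\le0.1$ such that
\begin{equation}
\label{eq:slack}
s^2+2(\beta+\eta_0)^2+\frac{\sigma^2}{\ell-3}\le1 .
\end{equation}
All these numbers depend only on $\gamma$.

\subsubsection{Shapelet and series}
For $0\le\eta\le\eta_0$, define $\cS$ by
\begin{gather*}
S_1=-r-\eta,\qquad S_\ell=r+\eta,\\
S_i=\sigma\,\frac{\ell-1-i}{\ell-3}\quad(2\le i\le\ell-1),
\end{gather*}
and define two sequences of length $\ell-1$ by
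\begin{align*}
U&=(S_1,\ldots,S_{\ell-2},-\alpha),\\
V&=(S_2,\ldots,S_{\ell-2},\alpha,S_\ell).
\end{align*}
Example~II has $(r,\alpha,s)=(0.8,0.6,0.9)$, $\ell=60$ and $\eta=0$.

\begin{lemma}
\label{lem:ramp}
There is $\rho\in[s,1]$ such that the series $U\,t\,V$ has a match of $(\cS,1)$ if and only if
\[
t\in[-2r-\eta,\ \sigma+\rho]\setminus(-\eta,\eta).
\]
In particular, the values in $J=[s-\sigma,s+\sigma]=[-2r,\sigma+s]$ that give no match are exactly those in $(-\eta,\eta)$.
\end{lemma}

\begin{proof}
Every window of length $\ell$ contains the central position, which we number $0$. Alignments $1$ and $\ell$ each have a single nonzero error, of absolute value $\alpha$, at the entry $S_{\ell-1}=0$. Thus $I_1=[-2r-\eta,-\eta]$ and $I_\ell=[\eta,2r+\eta]$.

Alignment $2$ compares $\cS$ with $(-\alpha,t,S_2,\ldots,S_{\ell-2},\alpha)$. It has two errors of absolute value $\beta+\eta$, and $\ell-3$ errors equal to $\sigma/(\ell-3)$. By \eqref{eq:slack}, $I_2=[\sigma-\rho,\sigma+\rho]$ for some $\rho\in[s,1]$. Its left endpoint lies in $[\sigma-1,2r]\subseteq I_\ell$.

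No other alignment is active. Indeed, $T_{-1}=-\alpha$ and $T_1=\sigma$. For $3\le j\le\ell-2$ we have
\[
e_j(1)-e_j(-1)=\sigma+\alpha+S_{j-1}-S_{j+1}>2,
\]
and for $j=\ell-1$ we have $e_j(1)=r+s-\eta>1$.
\end{proof}

Taking $\eta=0$ shows that the constant in Theorem~\ref{thm:one} is optimal.

\subsection{Optimality of the constant}
An algorithm is free to choose which positions it changes. Two further shapelets with small thresholds remove this freedom.

\begin{theorem}
\label{thm:tight}
For every $0<\gamma<\kappa$ and $N\ge1$, there is an instance with three shapelets of equal length and with $h=N$, in which every erasure with $h$ changes moves each changed sample by more than $\gamma\Lambda$. Its cost therefore exceeds $\gamma\Lambda\sqrt h$.
\end{theorem}

\begin{proof}
Take $\eta=0$. Let $\cT$ consist of $N$ blocks $U\,s\,V$, separated by single samples of value $10$. The tests are $(\cS,1)$ and two \emph{pins}, $(U\,s,\delta)$ and $(s\,V,\delta)$. Here $\delta\in(0,1]$ is so small that $\gamma\Lambda=\gamma(1+2\delta)\le\sigma$.

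All shapelet entries are below $3$, so no match contains a separator. Hence every match contains the center of a block. The pins match the first and the last window of each block, and these windows share only the center. So $h=N$, and an erasure with $N$ changes must change exactly the centers. By Lemma~\ref{lem:ramp}, each center must leave $[s-\sigma,s+\sigma]$.
\end{proof}

\subsection{Equal thresholds}
Consider all instances with $K$ tests, each of threshold $1$ and of length between $1$ and $L$. Let $A^*(K,L)$ be the infimum of the bounds $A$ for which each such instance has an erasure with $h$ changes and amplitude at most $A$.

\begin{theorem}
\label{thm:equal}
There is an absolute constant $L_0$ such that, uniformly for $K\ge3$ and $L\ge L_0$,
\[
A^*(K,L)=K+\Theta(\min\{K,\log L\}).
\]
Moreover, $\sup_LA^*(K,L)/K\to\kappa$ as $K\to\infty$.
\end{theorem}

\begin{proof}
The upper bounds follow from Theorem~\ref{thm:alg}. For the lower bounds, fix $1<\gamma<\kappa$, take the ramp with $\eta=0$, and let $n=2\ell-1$. We claim that, for integers $q$ with $0\le2q\le K-1$ and for $L\ge2n^{2q}$,
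\begin{equation}
\label{eq:nested}
A^*(K,L)\ge K-1+2(\gamma-1)q .
\end{equation}
Taking $\gamma=5/2$, $L_0=2n^2$ and the largest admissible $q\ge1$ gives $A^*(K,L)\ge K+2q$, which proves the first statement. Taking $q=\lfloor(K-1)/2\rfloor$ and $\gamma$ close to $\kappa$ proves the second.

To prove \eqref{eq:nested}, we nest ramps at different time scales. Say that a pair of sequences $(P,Q)$ and a family $\cF$ with unit thresholds \emph{realize} a closed interval $B$ if $P\,t\,Q$ has a match of $\cF$ exactly when $t\in B$. By Lemma~\ref{lem:ramp}, the ramp realizes an interval $B'$ of length more than $2\gamma$, whose interior contains all entries of $U$ and $V$.

Suppose that $(P,Q)$ and $\cF$ realize $B$. Add a constant to all entries of $U$, $V$ and $\cS$ so that $B'$ meets $B$ in one endpoint, on a side of our choice. Then no entry of $U$ or $V$ lies in $B$. Let $Z$ exceed all entries of $P,Q,U,V,\cS$ and of the shapelets of $\cF$ by more than $1$. For a sequence $X$, let $\varphi(X)$ be obtained by inserting $Q\,Z\,P$ between every two consecutive entries. We show that $\varphi(U\,t\,V)$ has a match of $\cF\cup\{(\varphi(\cS),1)\}$ exactly when $t\in B\cup B'$.

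A match of $\cF$ contains no inserted $Z$. The segments left by deleting these samples have the form $P\,x\,Q$, or are parts of such a sequence, where $x$ is an entry of $U\,t\,V$. One of them is $P\,t\,Q$. Hence $\cF$ has a match exactly when $t\in B$.

The shapelet $\varphi(\cS)$ has at least two entries $Z$. In a match, at most one of them lies over $t$, so another lies over an inserted $Z$. The insertions are equally spaced, so the window is $\varphi(W)$ for a window $W$ of $U\,t\,V$. The distance between $\varphi(W)$ and $\varphi(\cS)$ equals that between $W$ and $\cS$. Hence the new test has a match exactly when $t\in B'$.

This step realizes $B\cup B'$ with one more test. If the old series has length $m$, the new length $m'=(n-1)(m+1)+1$ satisfies $m'+1\le n(m+1)$.

Now let $w=\lfloor(K-1)/2\rfloor$. Start with empty $P,Q$ and the length-one shapelets $(2i)$ for integers $|i|\le w-q$. They realize the interval with center $0$ and radius $2(w-q)+1$. Apply the step $q$ times on each side, and set $t=0$. There are $2w+1$ tests, and we repeat one if $K$ is even. All lengths are at most $2n^{2q}$.

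Every match contains the position of $t$, since a large $t$ gives no match, and the shapelet $(0)$ matches that position alone. So $h=1$ and the single change must be made there. It must leave the realized interval, so its size exceeds $2w+1+2(\gamma-1)q$. This proves \eqref{eq:nested}.
\end{proof}

\subsection{\NP-hardness}
For $\eta>0$, the ramp leaves a narrow gap of unblocked values. We use this gap to store a truth value.

\begin{theorem}
\label{thm:hard}
Fix a rational $\gamma$ with $0<\gamma<\kappa$. Given a rational series and a family of rational tests, it is \NP-hard to decide whether there is an erasure with $h$ changes and amplitude at most $\gamma\Lambda$. If $\gamma<1$, it is also \NP-hard to decide whether there is any erasure with amplitude at most $\gamma\Lambda$.
\end{theorem}

\begin{proof}
We reduce from 3-SAT. Let the formula have $N$ variables and $M\ge1$ clauses, each on three distinct variables. By adding unused variables, assume that $N$ is a perfect square.

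Take the ramp parameters for $\gamma$. Since $\gamma<2r+s$, we can fix a rational $t_0$ with
\[
\max\{0,\gamma-2r\}<t_0<\min\{\gamma,s\}
\]
that differs from all entries of $U$ and $V$ at $\eta=0$. Then $[t_0-\gamma,t_0+\gamma]$ lies in the interior of $J$ and contains $0$ in its own interior. Put
\[
\eta=\frac{\zeta}{2+M\sqrt N},\qquad A=\gamma(1+\zeta).
\]
We choose the rational $\zeta\in(0,\eta_0]$, depending only on $\gamma$, so small that:
\begin{enumerate}
\item[(i)] $[-\eta,\eta]\subseteq[t_0-A,t_0+A]\subseteq J$;
\item[(ii)] $t_0$ is at distance more than $\eta$ from $[-\eta,\eta]$ and from every entry of $U$ and $V$.
\end{enumerate}

Let $\cT$ consist of $N$ blocks $U\,t_0\,V$, separated by samples of value $10$. The family contains $(\cS,1)$, the pins $(U\,t_0,\eta)$ and $(t_0\,V,\eta)$, and one test of threshold $\eta\sqrt N$ for each clause. The shapelet of a clause is the whole series $\cT$ with its centers replaced. The $i$th center becomes $-\eta$ if variable $i$ occurs positively in the clause, $\eta$ if it occurs negatively, and $0$ otherwise. Thus $\Lambda=1+\zeta$ and $A=\gamma\Lambda$, and the instance has polynomial size. As in Theorem~\ref{thm:tight}, $h=N$, and an erasure with $N$ changes must change exactly the centers.

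Suppose that such an erasure has amplitude at most $A$, and let $x_1,\ldots,x_N$ be its center values. By (i) and Lemma~\ref{lem:ramp}, $|x_i|<\eta$. Declare variable $i$ true if $x_i>0$, and false otherwise. If a clause were false, every $x_i$ would be within $\eta$ of the corresponding entry of its shapelet. The distance would then be at most $\eta\sqrt N$, which is a match. So the formula is satisfied.

Conversely, take a satisfying assignment and a number $\mu\in(0,1)$ with $\mu^2(N+1)>N$. Set $x_i=\mu\eta$ for true variables and $x_i=-\mu\eta$ for false ones. The amplitude is at most $A$ by (i). The test $(\cS,1)$ has no match by Lemma~\ref{lem:ramp}. The pins have no match because, by (ii), no sample is within $\eta$ of $t_0$. For a clause, one true literal and the $N-3$ absent variables contribute a squared distance of
\[
(1+\mu)^2\eta^2+(N-3)\mu^2\eta^2\ge(N+1)\mu^2\eta^2>N\eta^2 .
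\]
So we have an erasure, and the first statement follows.

For $\gamma<1$, let $\cT$ consist of $N$ zeros, all regarded as centers. Use the clause tests defined as above, together with the length-one shapelets $(\eta+\frac12)$ and $(-\eta-\frac12)$, each of threshold $\frac12$. Now take $\eta=\min\{\gamma,1-\gamma\}/(M\sqrt N)$. Then $\Lambda=1+\min\{\gamma,1-\gamma\}$, so $\eta\le\gamma\Lambda\le1$. Within the amplitude bound, the two short tests allow exactly the values in $(-\eta,\eta)$. By the two computations for the clause tests, an erasure exists if and only if the formula is satisfiable.
\end{proof}

Note that the classifier in this reduction is a single shapelet tree with one leaf of the desired class. In the first part, the positions to change are also known in advance, so the hardness comes from choosing their values.

\section{Conclusions}
\label{sec:conclusions}
We have determined how far the erasure step of time series tweaking can be improved in compactness under the Euclidean distance. The hitting number is attainable, irreversibly, under every amplitude bound above $\kappa\Lambda$. For any smaller constant this guarantee fails, and minimizing the number of changes is \NP-hard for general families of tests.

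Our results concern the number and size of the changes in the worst case. They do not address the cost of creating matches, or whether isolated changes are plausible in a given application. For exactly one shapelet and no locked positions, Example~I and Theorem~\ref{thm:alg} place the optimal constant between $2$ and $\kappa$, and we leave its value open. It would also be useful to know whether bounds independent of the shapelet length hold for normalized windows or for dynamic time warping.

\end{document}
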